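\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Rh}{\widehat{\mathcal R}_T}
\newcommand{\Fh}{\widehat F^H_T}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof of Conditional Coverage for\\ Conformal Prediction with Deep Sequence Models}
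\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction intervals for time series should remain valid given the observed context, even though the test point depends on the data used to build them. Lee, Lee and Xie recently proved asymptotic conditional coverage for three procedures based on deep sequence models: quantile regression, quantile function estimation, and localized conformal prediction. We give a short, self-contained proof of all three guarantees with no additional assumptions. The first two become a single statement, proved by finitely many comparisons of training losses. For the third, we express the accuracy of the estimator through the signs of finitely many sums with bounded terms. These sums diverge, so discarding a fixed number of recent observations does not affect their signs, and the dependence of the test point is handled in one inequality. The only concentration tool is Chebyshev's inequality.
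\end{abstract}

\section{Introduction}

A forecast is more useful when it comes with an interval whose coverage can be trusted in the current circumstances. Conformal prediction gives marginal coverage for exchangeable data \cite{vovk}. Time series are rarely exchangeable, and informative intervals with exact conditional coverage cannot be obtained without distributional assumptions \cite{lei}. Guarantees for forecasting are therefore usually asymptotic and rely on weak dependence.

Lee, Lee and Xie \cite{llx} proved such guarantees for three ways of using a sequence encoder, called DSCP-QR, DSCP-QFE and DSCP-Local. Their proofs form three separate chains, with fourteen numbered results in all. We show that most of these steps can be avoided. Our contributions are as follows:
\begin{itemize}
\item We prove Theorems 3.1--3.3 and Corollary 3.4 of \cite{llx} at full strength from two elementary lemmas. One is a weak law of large numbers, and the other converts estimation error into coverage error.
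\item We treat DSCP-QR and DSCP-QFE in one argument, which needs neither a uniform law of large numbers nor a quantitative lower bound on the excess risk.
\item We analyze DSCP-Local through the signs of kernel sums. This removes the analysis of a random denominator, the auxiliary estimator on a shortened sample, the tuned gap length and the coupling theorem. It also shows that the upper bound on local mass in \cite{llx} is unnecessary and that Gaussian weights are allowed.
\end{itemize}

\subsection{Related Works}

\paragraph{Conditional coverage for time series.}
The closest work is \cite{llx}, which contains the only earlier proof of these theorems that we know. For each of the two trained methods, it establishes uniform convergence of the empirical risk, convergence of the excess risk, and uniform consistency. For DSCP-Local, it proves consistency of a ratio estimator built from all but a growing number of observations. It then bounds the error of the full estimator by a function of the shortened sample, applies a coupling theorem, and brackets the estimated quantiles.

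Neighboring results have different hypotheses. Angelopoulos, Barber and Bates \cite[Proposition 5.9]{abb} treat $\beta$-mixing series and take consistency of the quantile estimates as an assumption. Han and Lin \cite{han} assume a uniform local concentration bound. Dai, Wu and Politis \cite{dai} study geometrically ergodic Markov processes. He and Yang \cite{he} obtain finite-sample bounds for kernel quantile estimates under polynomial mixing rates, density conditions and H\"older smoothness. Localized weights appear earlier in \cite{guan} and, for time series, in \cite{kowcpi}.

\paragraph{Origins of the proof techniques.}
The individual devices below are known, and our contribution is the shorter route through them. Comparing finitely many bad candidates with one good candidate is Wald's consistency argument \cite{wald}. Compactness and full support play the same role here as in \cite{llx}. Locating an estimator by the sign of a monotone estimating function is a classical device of Huber \cite{huber}; see also \cite[Lemma 5.10]{vdv}. The quantile grid is the one in the Glivenko--Cantelli theorem.

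Lemma~\ref{lem:wlln} reproves Ibragimov's covariance bound \cite{ibragimov} through Hoeffding's identity, and combines it with a first-moment bound as in \cite{llx}. Discarding observations next to the test point is used in \cite{bp,dai,llx}. Bounding coverage error by disagreement with an oracle interval appears in \cite{llx} and \cite[Lemma 1]{he}, and the probability integral transform is central to \cite{dcp}.

\subsection{Problem Setup}

At time $t$ we observe a context $Z_t$, with values in a separable metric space. A fixed predictor supplies a forecast $\widehat Y_{t+\ell}$ of $Y_{t+\ell}$, where $\ell\ge1$. We abbreviate the residual as $e_t=Y_{t+\ell}-\widehat Y_{t+\ell}$. Each method uses $(Z_i,e_i)_{i\le T}$ to form estimates $\widehat q_T(z,\tau)$ of the residual quantiles.

Fix $0<\alpha_l<\alpha_h<1$ with $\alpha_h-\alpha_l=1-\alpha$, and any deterministic times $t_T\ge T+\ell$. The prediction interval is the forecast shifted by the two estimated quantiles. It contains $Y_{t_T+\ell}$ exactly on the event
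\[
E_T=\{\widehat q_T(Z_{t_T},\alpha_l)\le e_{t_T}\le \widehat q_T(Z_{t_T},\alpha_h)\}.
\]
The goal is
\begin{equation}\label{eq:target}
\P(E_T\mid Z_{t_T})=1-\alpha+o_P(1).
\end{equation}

Let $F(u\mid z)$ be the conditional CDF of $e_t$ given $Z_t=z$. Put $q^\star(z,\tau)=\inf\{u:F(u\mid z)\ge\tau\}$ and $\Zc=\operatorname{supp}(P_Z)$. Conditional CDFs are regular versions, and estimators are assumed measurable.

\section{Methods}

We recall the procedures of \cite{llx} in the form needed for the proofs. Write $\rho_\tau(u)=u(\tau-\ind\{u<0\})$ for the quantile loss.

\subsection{Conditional Quantile Regression}

DSCP-QR uses a finite set of levels $\Ic\subset(0,1)$ and a probability measure $\nu$ that gives each level positive weight. A network with one head per level is a function $q$ on $\Zc\times\Ic$. The estimate $\widehat q_T$ approximately minimizes
\begin{equation}\label{eq:integrated}
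\Rh(q)=\frac1T\sum_{i=1}^T\int_{\Ic}\rho_\tau\big(e_i-q(Z_i,\tau)\big)\,\nu(d\tau)
\end{equation}
over a model class $\Qc_T$. The population risk $\Rc(q)$ is the expectation of \eqref{eq:integrated}.

\subsection{Conditional Quantile Function Estimation}

In DSCP-QFE, $\Ic\subset(0,1)$ is a compact interval and $\nu$ is a probability measure with support $\Ic$. The training objective is either \eqref{eq:integrated} or its sampled version
\begin{equation}\label{eq:sampled}
\Rh(q)=\frac1T\sum_{i=1}^T\rho_{\tau_i}\big(e_i-q(Z_i,\tau_i)\big),
\end{equation}
where the $\tau_i$ are i.i.d.\ from $\nu$ and independent of the process $(Z_t,e_t)$. In both methods, then, $\Ic$ is compact and $\nu$ has full support on it. We use nothing else about the levels.

\subsection{Localized Conformal Prediction}

DSCP-Local uses a fixed measurable encoder to form $H_t=\Enc(Z_t)$. The representations lie in a Borel subset of a Euclidean space, equipped with a jointly measurable metric $d_H$. For a kernel $K\ge0$ and a bandwidth $b_T>0$, set
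\[
K_{T,i}(h)=K\!\left(\frac{d_H(H_i,h)}{b_T}\right),\qquad
\Fh(u\mid h)=\frac{\sum_{i=1}^TK_{T,i}(h)\ind\{e_i\le u\}}{\sum_{i=1}^TK_{T,i}(h)}.
\]
If the denominator vanishes, set $\Fh(u\mid h)=\ind\{u\ge0\}$. This estimates the conditional CDF $F^H(u\mid h)$ of $e_t$ given $H_t=h$. The quantile estimate is $\widehat q_T(z,\tau)=\inf\{u:\Fh(u\mid\Enc(z))\ge\tau\}$.

\section{Theoretical Analysis}

The four results below are those of \cite{llx}, with the same numbering. Appendix~\ref{app} lists the assumptions and contains the complete proofs.

\subsection{Asymptotic Conditional Coverage for DSCP-QR and DSCP-QFE}

Both methods require stationary, strongly mixing data and regular conditional quantiles. The model class must be compact, and the approximation and optimization errors must vanish.

\begin{theorem}[Coverage for DSCP-QR]\label{thm:qr}
Under Assumptions~\ref{as:mix}--\ref{as:erm}, DSCP-QR satisfies \eqref{eq:target} whenever $\alpha_l,\alpha_h\in\Ic$.
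\end{theorem}

\begin{theorem}[Coverage for DSCP-QFE]\label{thm:qfe}
Under Assumptions~\ref{as:mix}--\ref{as:erm}, DSCP-QFE, trained with either objective, satisfies \eqref{eq:target} whenever $\alpha_l,\alpha_h\in\Ic$.
\end{theorem}

\textit{Proof sketch.} The candidates at uniform distance at least $\eta$ from $q^\star$ form a compact set, on which the risk is bounded away from its minimum. If $\widehat q_T$ lay in this set, one of finitely many fixed bad candidates would have training loss nearly as small as that of a good candidate. The weak law rules this out. Hence $\widehat q_T\to q^\star$ uniformly in probability, and coverage follows (Appendix~\ref{app:trained}).

\subsection{Asymptotic Conditional Coverage for DSCP-Local}

Here the pairs $(H_t,e_t)$ are stationary and $\beta$-mixing, and $F^H$ is continuous. The bandwidth shrinks slowly enough for local averages to concentrate.

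\begin{theorem}[Consistency and coverage given the representation]\label{thm:local}
Under Assumptions~\ref{as:beta}--\ref{as:band},
\[
D_T:=\sup_u\big|\Fh(u\mid H_{t_T})-F^H(u\mid H_{t_T})\big|\pto0,
\qquad
\P(E_T\mid H_{t_T})=1-\alpha+o_P(1).
\]
\end{theorem}

\textit{Proof sketch.} The inequality $\Fh(u\mid h)>a$ amounts to the positivity of $\sum_iK_{T,i}(h)(\ind\{e_i\le u\}-a)$. If $F^H(u\mid h)>a$, this sum tends to $+\infty$ in probability for fixed $h$. Its last $s$ terms contribute a bounded amount, and the other observations are independent of $H_{t_T}$ up to an error $\beta_V(s)$. The sum is therefore also positive at $h=H_{t_T}$ with probability tending to one. Finitely many such signs control $D_T$ (Appendix~\ref{app:H}).

\begin{corollary}[Coverage given the context]\label{cor:Z}
Suppose in addition that $(Z_t,e_t)$ is strictly stationary and that, for every $u$, $F(u\mid z)=F^H(u\mid\Enc(z))$ for $P_Z$-almost every $z$. Then DSCP-Local satisfies \eqref{eq:target}.
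\end{corollary}

\textit{Proof sketch.} The variable $F^H(e_{t_T}\mid H_{t_T})$ remains uniform given $Z_{t_T}$, so the same coverage argument applies (Appendix~\ref{app:Z}).

\section{Conclusion}

All three guarantees reduce to a weak law applied to finitely many sums. Compactness selects these sums for the trained methods, and monotonicity selects them for the localized method. The argument gives no convergence rates. Like the original theorems, it does not cover model classes outside a fixed compact set, or a localizing encoder trained on the calibration sample.

\appendix
\section{Detailed Theoretical Analysis and Proofs}\label{app}

We use the standard mixing coefficients \cite{bradley}. For a strictly stationary process $(\zeta_t)$, compare the joint law of the blocks $(\zeta_t)_{t\le n}$ and $(\zeta_t)_{t\ge n+k}$ with the product of their laws. Then $\beta_\zeta(k)$ is the supremum, over $n$ and all measurable sets, of the absolute difference between the two probabilities. Restricting to product sets gives $\alpha_\zeta(k)$, so $\alpha_\zeta(k)\le\beta_\zeta(k)$.

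\subsection{Two Lemmas}

\begin{lemma}[Weak law]\label{lem:wlln}
Let $(\zeta_t)$ be strictly stationary. Let $\varphi_T$ be measurable functions with $|\varphi_T(\zeta_1)|\le1$ a.s.\ and $\E|\varphi_T(\zeta_1)|\le\mu_T$, where $\mu_T>0$. If
\[
v_T:=\frac{1}{T\mu_T^2}\Big(\mu_T+\sum_{k=1}^{T-1}\min\{\mu_T,\alpha_\zeta(k)\}\Big)\to0,
\quad\text{then}\quad
\frac1{T\mu_T}\sum_{i=1}^T\big(\varphi_T(\zeta_i)-\E\varphi_T(\zeta_1)\big)\pto0.
\]
For $\mu_T=1$, the condition holds whenever $\alpha_\zeta(k)\to0$.
\end{lemma}

\begin{proof}
Put $X_i=\varphi_T(\zeta_i)$. Then $\Var X_1\le\mu_T$ and $\Cov(X_1,X_{1+k})=\E[X_1(X_{1+k}-\E X_1)]\le2\mu_T$. Since $X_i+1=\int_{-1}^1\ind\{X_i>x\}\,dx$, we also have
\[
\Cov(X_1,X_{1+k})=\int_{-1}^1\!\int_{-1}^1\Cov\big(\ind\{X_1>x\},\ind\{X_{1+k}>y\}\big)\,dx\,dy\le4\alpha_\zeta(k).
\]
Summing gives $\Var(\sum_{i\le T}X_i)\le8(T\mu_T)^2v_T$, and Chebyshev's inequality applies. The last assertion is convergence of Ces\`aro means.
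\end{proof}

\begin{lemma}[Coverage]\label{lem:cov}
Let $\Gc_T$ be $\sigma$-fields. Suppose that random variables $\xi_{T,\tau}$, for $\tau\in\{\alpha_l,\alpha_h\}$, and nonnegative random variables $d_T\pto0$ satisfy:
\begin{enumerate}
\item[(a)] the law of $\xi_{T,\tau}$ does not depend on $T$ and has no atom at $0$;
\item[(b)] $\P(\xi_{T,\alpha_l}>0>\xi_{T,\alpha_h}\mid\Gc_T)=1-\alpha$;
\item[(c)] almost surely, if $|\xi_{T,\tau}|>d_T$, then $e_{t_T}-\widehat q_T(Z_{t_T},\tau)$ is nonzero and has the sign of $\xi_{T,\tau}$.
\end{enumerate}
Then $\P(E_T\mid\Gc_T)\to1-\alpha$ in $L^1$, and hence in probability.
\end{lemma}

\begin{proof}
By (c), $E_T$ agrees with the event in (b) unless $|\xi_{T,\tau}|\le d_T$ for one of the two levels. So for every $\eta>0$,
\[
\E\big|\P(E_T\mid\Gc_T)-(1-\alpha)\big|\le\P(d_T>\eta)+\sum_{\tau\in\{\alpha_l,\alpha_h\}}\P(|\xi_{T,\tau}|\le\eta).
\]
Let $T\to\infty$ and then $\eta\downarrow0$, using (a).
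\end{proof}

\subsection{DSCP-QR and DSCP-QFE}\label{app:trained}

\begin{assumption}[Dependence]\label{as:mix}
The process $W_t=(Z_t,e_t)$ is strictly stationary and $\alpha_W(k)\to0$.
\end{assumption}

\begin{assumption}[Residuals]\label{as:reg}
The residuals are a.s.\ bounded by a constant, and $q^\star$ is continuous on $\Zc\times\Ic$. There are $c_f,\delta>0$ such that, for all $(z,\tau)\in\Zc\times\Ic$, the law $F(\cdot\mid z)$ has a density of at least $c_f$ on $[q^\star(z,\tau)-\delta,\,q^\star(z,\tau)+\delta]$.
\end{assumption}

\begin{assumption}[Model classes]\label{as:model}
The classes $\Qc_T$ are deterministic, nonempty and contained in $\Qc=\{q_\theta:\theta\in\Theta\}$. The sets $\Theta$ and $\Zc$ are compact, and $(\theta,z,\tau)\mapsto q_\theta(z,\tau)$ is continuous.
\end{assumption}

\begin{assumption}[Approximation and optimization]\label{as:erm}
We have $\inf_{\Qc_T}\Rc\to\Rc(q^\star)$. The estimate $\widehat q_T\in\Qc_T$ satisfies $\Rh(\widehat q_T)\le\inf_{\Qc_T}\Rh+r_T$, where $r_T\pto0$.
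\end{assumption}

These are the conditions of \cite{llx}, written once for both methods. For DSCP-QR that paper has one compact parameter set per level, and we take $\Theta$ to be their product.

\begin{proof}[Proof of Theorems~\ref{thm:qr} and~\ref{thm:qfe}]
Let $\|\cdot\|$ be the uniform norm on $\Zc\times\Ic$. By Assumption~\ref{as:model}, the map $\theta\mapsto q_\theta$ is continuous in this norm, so $\Qc$ is compact. In particular, all losses are bounded by a constant $M$. Since $\rho_\tau$ is $1$-Lipschitz, so are $\Rc$ and $\Rh$.

\emph{Step 1: $\Rc(q)>\Rc(q^\star)$ for every $q\in\Qc\setminus\{q^\star\}$.}
The identity $\rho_\tau(e-a)-\rho_\tau(e-a')=\int_{a'}^a(\ind\{e\le u\}-\tau)\,du$ gives
\[
\Rc(q)-\Rc(q^\star)=\int_{\Zc\times\Ic}\int_{q^\star(z,\tau)}^{q(z,\tau)}\big(F(u\mid z)-\tau\big)\,du\;P_Z(dz)\,\nu(d\tau).
\]
By Assumption~\ref{as:reg}, $F(\cdot\mid z)$ is continuous at $q^\star(z,\tau)$ with value $\tau$, and $F(u\mid z)-\tau$ has the sign of $u-q^\star(z,\tau)$. The inner integral is thus positive on $\{q\ne q^\star\}$ and zero elsewhere. This set is nonempty and open, so it has positive measure under $P_Z\otimes\nu$, which has full support.

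\emph{Step 2: $\Rh(g_T)-\Rc(g_T)\pto0$ for every deterministic sequence $g_T\in\Qc$.}
For \eqref{eq:integrated}, apply Lemma~\ref{lem:wlln} with $\mu_T=1$ and $\varphi_T(z,e)=M^{-1}\int\rho_\tau(e-g_T(z,\tau))\,\nu(d\tau)$. Given the process $(W_t)$, the difference between \eqref{eq:sampled} and \eqref{eq:integrated} is an average of $T$ independent centered terms bounded by $M$. Its second moment is at most $M^2/T$, so the claim also holds for \eqref{eq:sampled}.

\emph{Step 3: $\|\widehat q_T-q^\star\|\pto0$.}
Fix $\eta>0$ and let $\Bc=\{q\in\Qc:\|q-q^\star\|\ge\eta\}$, which we may assume is nonempty. It is compact, so by Step 1 there is $\gamma>0$ with $\Rc\ge\Rc(q^\star)+2\gamma$ on $\Bc$. Choose a finite $\gamma$-net of $\Bc$ consisting of points of $\Bc$, and deterministic $q_T^\circ\in\Qc_T$ with $\Rc(q_T^\circ)\to\Rc(q^\star)$. If $\widehat q_T\in\Bc$, then some net point $g$ satisfies
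\[
\Rh(g)\le\Rh(\widehat q_T)+\gamma\le\Rh(q_T^\circ)+r_T+\gamma.
\]
For each of the finitely many $g$, this has probability tending to zero, because Step 2 gives
\[
\Rh(g)-\Rh(q_T^\circ)-r_T\pto\Rc(g)-\Rc(q^\star)\ge2\gamma.
\]

\emph{Step 4: coverage.}
Apply Lemma~\ref{lem:cov} with $\Gc_T=\sigma(Z_{t_T})$, $\xi_{T,\tau}=e_{t_T}-q^\star(Z_{t_T},\tau)$ and $d_T=\|\widehat q_T-q^\star\|$. Conditions (a) and (b) hold by stationarity, since $F(\cdot\mid z)$ is continuous at $q^\star(z,\tau)$ with value $\tau$. Condition (c) is the triangle inequality.
\end{proof}

\subsection{DSCP-Local}

\subsubsection{Coverage conditional on the representation}\label{app:H}

Write $P_H$ for the law of $H_1$.

\begin{assumption}[Dependence]\label{as:beta}
The process $V_t=(H_t,e_t)$ is strictly stationary and $\beta_V(k)\to0$.
\end{assumption}

\begin{assumption}[Kernel and local mass]\label{as:kernel}
The kernel is measurable and bounded, vanishes on $(1,\infty)$, and is at least $K_{\min}>0$ on $[0,a_0]$ for some $a_0\in(0,1]$. There is $d_0>0$ such that, with $p_T=b_T^{d_0}$, $P_H$-almost every $h$ admits a constant $c_h>0$ with
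\[
\P\big(d_H(H_1,h)\le a_0b_T\big)\ge c_hp_T\quad\text{for all large }T.
\]
\end{assumption}

\begin{assumption}[Regularity]\label{as:cdf}
For $P_H$-almost every $h$, the CDF $F^H(\cdot\mid h)$ is continuous and
\[
\omega_T(h):=\esssup_{h':\,d_H(h',h)\le b_T}\ \sup_u\big|F^H(u\mid h')-F^H(u\mid h)\big|\to0,
\]
where the essential supremum refers to $P_H$.
\end{assumption}

\begin{assumption}[Bandwidth]\label{as:band}
We have $b_T\to0$ and
\[
\kappa_T:=\frac1{Tp_T^2}\Big(p_T+\sum_{k=1}^{T-1}\min\{p_T,\beta_V(k)\}\Big)\to0.
\]
\end{assumption}

These are the conditions of \cite{llx}, except that we omit their upper bound $\P(d_H(H_1,h)\le b_T)\le C_hp_T$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Rescaling $K$ does not change the estimator, so assume $K\le1$. Fix an integer $m\ge2$. For $1\le j<m$, let $u_j(h)=\inf\{u:F^H(u\mid h)\ge j/m\}$. This is measurable in $h$, since $u_j(h)\le u$ if and only if $F^H(u\mid h)\ge j/m$. By continuity, $F^H(u_j(h)\mid h)=j/m$ for almost every $h$.

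Let $A_T(h)$ be any one of the $2(m-1)$ sums
\begin{equation}\label{eq:sums}
\sum_{i=1}^TK_{T,i}(h)\left[\frac1m\pm\Big(\ind\{e_i\le u_j(h)\}-\frac jm\Big)\right].
\end{equation}
The bracket lies in $[-1,1]$, so the $i$th term has absolute value at most $K_{T,i}(h)\le1$.

\emph{Step 1: for almost every fixed $h$, $A_T(h)\to+\infty$ in probability.}
Put $\mu_T=\E K_{T,1}(h)$. By Assumption~\ref{as:kernel}, $\mu_T\ge cp_T$ for large $T$, with a constant $c\in(0,1]$ depending on $h$. For each $a\ge0$, the function $x\mapsto\min\{x,a\}/x^2$ is nonincreasing on $(0,\infty)$. Since also $\alpha_V\le\beta_V$, the quantity in Lemma~\ref{lem:wlln} satisfies $v_T\le\kappa_T/c^2\to0$. In particular, $T\mu_T\ge1/v_T\to\infty$.

Conditioning on $H_i$ replaces the indicator in \eqref{eq:sums} by $F^H(u_j(h)\mid H_i)$. Almost surely, this is within $\omega_T(h)$ of $j/m$ whenever $K_{T,i}(h)>0$. Each term therefore has mean at least $\mu_T(1/m-\omega_T(h))$. Lemma~\ref{lem:wlln} now gives $A_T(h)\ge T\mu_T(1/m-o_P(1))$.

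\emph{Step 2: $\P(A_T(H_{t_T})>0)\to1$.}
Fix an integer $s\ge1$. For $T>s$, let $A_T'(h)$ be the sum of the first $T-s$ terms, so that $|A_T-A_T'|\le s$. This sum is a jointly measurable function of $(V_1,\dots,V_{T-s})$ and $h$. Since $t_T>T$, the joint law of that block and $H_{t_T}$ is within $\beta_V(s)$ of the product law. Hence
\begin{align*}
\P\big(A_T(H_{t_T})\le0\big)\le\P\big(A_T'(H_{t_T})\le s\big)
&\le\beta_V(s)+\int\P\big(A_T'(h)\le s\big)\,P_H(dh)\\
&\le\beta_V(s)+\int\P\big(A_T(h)\le2s\big)\,P_H(dh).
\end{align*}
The last integral tends to zero by Step 1 and dominated convergence. Now let $s\to\infty$.

\emph{Step 3: $D_T\pto0$.}
With probability tending to one, all the sums \eqref{eq:sums} are positive at $h=H_{t_T}$. The total kernel weight is then positive, and dividing by it gives $|\Fh(u_j(h)\mid h)-j/m|<1/m$ for every $j$. Set $u_0=-\infty$ and $u_m=+\infty$. If $u_j(h)\le u\le u_{j+1}(h)$ with $0\le j<m$, monotonicity gives
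\[
F^H(u\mid h)\in\Big[\frac jm,\frac{j+1}m\Big],\qquad
\Fh(u\mid h)\in\Big[\frac{j-1}m,\frac{j+2}m\Big].
\]
Thus $\P(D_T\le2/m)\to1$ for every $m$.

\emph{Step 4: coverage.}
By stationarity and continuity of $F^H(\cdot\mid h)$, the variable $U_T=F^H(e_{t_T}\mid H_{t_T})$ is uniform on $(0,1)$ given $H_{t_T}$. Take $\Gc_T=\sigma(H_{t_T})$, $\xi_{T,\tau}=U_T-\tau$ and $d_T=D_T$ in Lemma~\ref{lem:cov}. Conditions (a) and (b) are immediate.

For (c), both $\Fh(\cdot\mid H_{t_T})$ and its left limit at $e_{t_T}$ are within $D_T$ of $U_T$. If $U_T-\tau>D_T$, the left limit exceeds $\tau$, so $\widehat q_T(Z_{t_T},\tau)<e_{t_T}$. If $U_T-\tau<-D_T$, then $\Fh(e_{t_T}\mid H_{t_T})<\tau$, and right-continuity gives $\widehat q_T(Z_{t_T},\tau)>e_{t_T}$.
\end{proof}

\begin{remark}[Gaussian weights]
Theorem~\ref{thm:local} also holds for $K(v)=\exp(-v^2)$. Compact support was used only to bound the mean in Step 1. Given $h$, fix $N$ with $\omega_N(h)\le1/(2m)$. Points farther than $b_N$ from $h$ have weight at most $\exp(-b_N^2/b_T^2)=o(p_T)=o(\mu_T)$. Each term of \eqref{eq:sums} therefore has mean at least $\mu_T(1/(2m)-o(1))$, which suffices. For Euclidean $d_H$, these are softmax weights with temperature $b_T^2$, which fall outside the theory in \cite{llx}. The fixed temperatures and calibration windows of the experiments there remain uncovered.
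\end{remark}

\subsubsection{Extension to coverage conditional on the context}\label{app:Z}

\begin{proof}[Proof of Corollary~\ref{cor:Z}]
Outside a single $P_Z$-null set, $F(u\mid z)=F^H(u\mid\Enc(z))$ holds for all rational $u$, and hence for all $u$ by right-continuity. By stationarity, $F^H(\cdot\mid H_{t_T})$ is therefore also the conditional CDF of $e_{t_T}$ given $Z_{t_T}$. It follows that $U_T$ is uniform given $Z_{t_T}$, and Step 4 above applies with $\Gc_T=\sigma(Z_{t_T})$.
\end{proof}

\end{document}
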